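# Averaging Expert Predictions: A Proof by Joint Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kivinen and Warmuth showed that predicting with the exponentially weighted average of $n$ experts costs at most $c\ln n$ more than following the best expert, provided that the loss function satisfies $(L')^2\le cL''$. We prove this bound, in its stronger relative entropy form, by a direct induction on the number of trials. The condition on the loss says that a $2\times 2$ determinant is nonnegative, which makes each term of the bound jointly convex in an expert's weight and prediction. The induction step consists of adding up tangent planes. No potential function, normalization factor or exponentiated loss appears in the argument.

## 1 Introduction

In on-line prediction with expert advice, a learner sees in each trial the predictions of $n$ experts $\mathcal E_1,\dots,\mathcal E_n$, makes a prediction of its own, and is then told the outcome. Its goal is a total loss close to that of the best expert, on every sequence $S$ of trials.

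Building on Littlestone and Warmuth [LW94] and Vovk [Vov90], Kivinen and Warmuth [KW99] studied the *Weighted Average Algorithm* (WAA). Their main result (Theorem 2 there) is that

$$\mathrm{Loss}_{\mathrm{WAA}}(S)\le \min_i \mathrm{Loss}_{\mathcal E_i}(S)+c\ln n \tag{1}$$

whenever the parameter $c$ is at least a constant $\widetilde c_L$ determined by the loss function. With a further argument (Theorem 3 there) they strengthen this to

$$\mathrm{Loss}_{\mathrm{WAA}}(S)\le \sum_{i=1}^n u_i\Bigl(\mathrm{Loss}_{\mathcal E_i}(S)+c\ln\frac{u_i}{v_{1,i}}\Bigr), \tag{2}$$

where $\boldsymbol v_1$ is the initial weight vector and $\boldsymbol u$ is any probability vector.

The proofs known to us all pass through an auxiliary quantity, the sum of the exponential weights. They show that $e^{-L/c}$ is concave, use Jensen's inequality to compare the learner's loss with the change in this sum, and then compare the sum with the experts' losses. The bookkeeping can be done with a potential [KW99; CBL06, Sect. 3.3], a supermartingale [CKZV10], or relative entropies [HEK18, Ora19]. The shortest version we know follows the normalized weight of a single expert, as in [HS07].

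The point of this note is that the auxiliary quantity can be dispensed with, because (2) serves as its own induction hypothesis. Each term on its right-hand side is jointly convex in $u_i$ and the expert's latest prediction. We take the tangent plane at the algorithm's own weight and prediction, and sum over the experts. The weighting rule cancels one linear term and the prediction rule cancels the other.

Several ingredients come from earlier work. Kivinen and Warmuth observed that the algorithm's weights minimize the right-hand side of (2). Applying an induction hypothesis at a minimizer is familiar from the "be the leader" argument [KV05]. Closest in spirit are Reid et al. [RFWM15] and Mhammedi and Williamson [MW18], who showed that the exponentials in Vovk's theory can be replaced by minimization over weight vectors. For the log loss, our convexity statement is the classical joint convexity of $p\ln(p/z)$ [CT06]. We have not seen the version for general losses used to prove (1) or (2).

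Sect. 2 describes the algorithm, Sect. 3 states the bound, and Sect. 4 proves it. Sect. 5 says what is and is not saved in comparison with the usual proof. Sect. 6 treats vector-valued predictions.

## 2 The Setting and the Algorithm

A trial sequence is $S=((\boldsymbol x_1,y_1),\dots,(\boldsymbol x_\ell,y_\ell))$, where $x_{t,i}\in[0,1]$ is the prediction of expert $i$ in trial $t$ and $y_t\in[0,1]$ is the outcome. Predicting $z$ when the outcome is $y$ costs $L_y(z)=L(y,z)\ge0$.

The algorithm has a parameter $c>0$ and an initial probability vector $\boldsymbol v_1$. In trial $t$ it forms the probability vector $\boldsymbol v_t$ and the prediction $\widehat y_t$ given by

$$v_{t,i}\ \propto\ v_{1,i}\exp\Bigl(-\frac1c\sum_{s<t}L(y_s,x_{s,i})\Bigr),\qquad \widehat y_t=\sum_i v_{t,i}\,x_{t,i}. \tag{3}$$

The total losses are $\mathrm{Loss}_{\mathrm{WAA}}(S)=\sum_t L(y_t,\widehat y_t)$ and $\mathrm{Loss}_{\mathcal E_i}(S)=\sum_t L(y_t,x_{t,i})$.

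## 3 The Loss Bound

As in [KW99], the loss function is convex and twice differentiable. Precisely, for $0<z<1$ we assume that $L(y,z)$ is finite, continuous in $y$, and twice differentiable in $z$ with $L_y''(z)>0$. The values $L_y(0)$ and $L_y(1)$ are the one-sided limits. They may be infinite, as for the relative entropy loss. Terms of (2) with $u_i=0$ are read as $0$. Let

$$\widetilde c_L=\sup_{0<y,z<1}\frac{L_y'(z)^2}{L_y''(z)}.$$

**Theorem 1** ([KW99, Theorems 2 and 3]). *Let $c\ge\widetilde c_L$. Then (2) holds for every sequence $S$ and all probability vectors $\boldsymbol v_1$ and $\boldsymbol u$. In particular, (1) holds when $\boldsymbol v_1$ is uniform.*

The second statement is the case of the first in which $\boldsymbol u$ puts all its weight on a best expert.

## 4 The Upper Bound Proof

We prove (2) for all $\boldsymbol u$ by induction on $\ell$. For $\ell=0$ it says that the relative entropy is nonnegative, which follows from $\ln a\ge 1-1/a$.

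Let $\ell\ge1$. Write $\boldsymbol v,\boldsymbol x,\widehat y,y$ for the quantities of the last trial, and $Q_i$ for the loss of expert $i$ before that trial. Put

$$F_i(p,z)=p\Bigl(Q_i+L_y(z)+c\ln\frac{p}{v_{1,i}}\Bigr),$$

so that the right-hand side of (2) is $\sum_iF_i(u_i,x_i)$. The Hessian of $F_i$ is

$$\begin{pmatrix} c/p & L_y'(z)\\ L_y'(z) & p\,L_y''(z)\end{pmatrix}.$$

Its diagonal is positive and its determinant is $cL_y''(z)-L_y'(z)^2\ge0$. Hence $F_i$ is convex and lies above its tangent plane at $(v_i,\widehat y)$:

$$F_i(u_i,x_i)\ \ge\ F_i(v_i,\widehat y)+K\,(u_i-v_i)+L_y'(\widehat y)\,v_i\,(x_i-\widehat y). \tag{4}$$

Here $K=Q_i+c\ln(v_i/v_{1,i})+L_y(\widehat y)+c$, which by (3) does not depend on $i$.

Sum (4) over $i$. Both linear terms vanish, since $\sum_iu_i=\sum_iv_i=1$ and $\widehat y=\sum_iv_ix_i$. Therefore

$$\sum_iF_i(u_i,x_i)\ \ge\ \sum_i v_i\Bigl(Q_i+c\ln\frac{v_i}{v_{1,i}}\Bigr)+L_y(\widehat y)\ \ge\ \mathrm{Loss}_{\mathrm{WAA}}(S),$$

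where the last step is the induction hypothesis with $\boldsymbol v$ in place of $\boldsymbol u$. Appendix A checks (4) when a weight is zero or a prediction or outcome is an endpoint of $[0,1]$. ∎

## 5 Comparison with the Potential-Based Proof

The usual proof of (2) introduces $M_t=-c\ln\sum_iv_{t,i}e^{-L(y_t,x_{t,i})/c}$ and has four steps.

1. Differentiate $e^{-L_y/c}$ twice to show that it is concave.
2. Deduce $L(y_t,\widehat y_t)\le M_t$ from Jensen's inequality.
3. Prove an identity expressing $M_t$ through the experts' losses and the change in relative entropy from $\boldsymbol u$ to the weights.
4. Sum over the trials and discard the final relative entropy.

In Sect. 4, the determinant takes the place of step 1, the sum of tangent planes that of step 2, and the induction that of step 4. The quantity $M_t$, the passage to $e^{-L/c}$, and step 3 are gone. The only function examined is the summand of the bound itself, and two consecutive weight vectors are never compared. The constant also acquires a direct meaning: $\widetilde c_L$ is the least $c$ for which that summand is convex for every outcome.

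The two convexity statements are Legendre dual to one another, since

$$\min_{p>0}\ p\,\bigl(L_y(z)+c\ln p-c\bigr)=-c\,e^{-L_y(z)/c}.$$

In effect, the usual proof minimizes over the weight first, which creates the exponentials, and brings the weight back in step 3. Keeping it as a variable avoids this round trip.

The saving is in constructions and steps, and is clearest for the full bound (2). If only (1) is wanted, step 3 takes one line, and we do not claim to improve on the usual proof in length.

## 6 Multi-dimensional Predictions

Let the predictions lie in a convex set $D\subseteq\mathbf R^k$. Suppose that each $L_{\boldsymbol y}$ is twice differentiable on an open set containing $D$ and satisfies the condition of [KW99, Sect. 6]:

$$(\boldsymbol b\cdot\nabla L_{\boldsymbol y}(\boldsymbol z))^2\le c\,\boldsymbol b^{\mathrm T}\mathrm D^2L_{\boldsymbol y}(\boldsymbol z)\,\boldsymbol b\qquad(\boldsymbol z\in D,\ \boldsymbol b\in\mathbf R^k). \tag{5}$$

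The second derivative of $F_i$ in the direction $(a,\boldsymbol b)$ is then

$$\frac{ca^2}{p}+2a\,\boldsymbol b\cdot\nabla L_{\boldsymbol y}+p\,\boldsymbol b^{\mathrm T}\mathrm D^2L_{\boldsymbol y}\,\boldsymbol b\ \ge\ \frac cp\Bigl(a+\frac pc\,\boldsymbol b\cdot\nabla L_{\boldsymbol y}\Bigr)^2\ \ge\ 0 .$$

So $F_i$ is convex, and the proof in Sect. 4, with $\nabla L_{\boldsymbol y}$ in place of $L_y'$, gives (1) and (2).

By the Cauchy–Schwarz inequality, (5) holds with $c=8R^2$ for the square loss on a ball of radius $R$. For the relative entropy loss with positive probability vectors as predictions, it holds with $c=1$, where it reads $(\sum_jy_jb_j/z_j)^2\le\sum_jy_jb_j^2/z_j^2$.

## A Boundary Values

We may assume that the right-hand side of (2) is finite. Then each expert with $u_i>0$ has positive initial weight and finite total loss. Hence (3) is well defined in every trial, and such an expert has $v_i>0$. Experts with $v_i=0$ therefore have $u_i=0$, and we omit them from all sums. For the others, Sect. 4 proves (4) when $u_i>0$ and $y,\widehat y,x_i\in(0,1)$. The remaining cases follow in turn.

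- If $y\in\{0,1\}$, continuity in $y$ makes $F_i$ a pointwise limit of convex functions on $(0,\infty)\times(0,1)$. It is thus still convex and differentiable there, and (4) holds.
- If $u_i=0$ or $x_i\in\{0,1\}$, write (4) with an interior point $(p,z)$ in place of $(u_i,x_i)$. Let $p\to u_i$ first, and then $z\to x_i$.
- If $\widehat y\in\{0,1\}$, then every remaining $x_i$ equals $\widehat y$, so $L_y(\widehat y)$ is finite. We then use (4) without its last term. This is the tangent line inequality for the convex function $p\mapsto F_i(p,\widehat y)$ on $[0,\infty)$.
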